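\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{Backward error estimates for high-index saddle dynamics and generic convergence of computed solution landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solution landscapes are built by running discretized high-index saddle dynamics for an unknown length of time, so finite-time error estimates do not decide whether a computed connection is real. We prove two results on this question for smooth energies on $\R^N$, $N\ge2$. First, any finite family of Euler pathways with small step size $\tau$ that stays in a fixed compact set without critical points is followed within $O(\tau)$, after a change of time, by exact pathways of a single perturbed energy. This energy has the same critical points and is $O(\tau)$-close to the given one in $C^2$. The constants depend on the compact set but not on the number or the lengths of the pathways, and no hyperbolicity is assumed. Second, for a fixed initial displacement and a fixed energy cap, the computed landscape equals the exact one for all small $\tau$ whenever the energy belongs to a certain $C^2$-open and dense set of coercive energies. An example shows that a computed search can have the wrong outcome for all small $\tau$ even for a Morse energy.
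\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Backward error estimates for saddle dynamics}

\section{Introduction}
The solution landscape of an energy is a directed graph whose vertices are critical points and whose edges record which of them can be reached from which \cite{YinPRL,YinSCM}. The edges are produced by the high-index saddle dynamics (HiSD) \cite{YinSISC}, which extends the gentlest ascent dynamics \cite{EZho} to any Morse index. One starts next to a known critical point, runs a discretization of HiSD, and draws an edge if the iteration converges. This procedure is now automated \cite{Scape}, and its output is read as a property of the energy.

The numerical analysis of HiSD supports this reading only in part. Zhang, Zhang and Zheng \cite{ZZZ} proved that the Euler scheme with Gram--Schmidt orthonormalization approximates the exact pathway to first order on a fixed interval $[0,T]$, with a constant that grows exponentially in $T$. Their stated motivation was the accuracy of the constructed landscape. Finite element versions were treated in \cite{ZZZhu}. Convergence near a saddle point was proved for the discrete dynamics in \cite{Luo} and for the continuous dynamics in \cite{Shi}. Su et al.\ \cite{Su} showed that a modified dynamics connects all critical points of a Morse--Smale energy. On the negative side, Levitt and Ortner \cite{Lev} showed that index-1 searches can be trapped in cycles.

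A finite-time estimate and local stability together show that an exact edge is also computed when $\tau$ is small. They do not give the converse. An exact pathway may wander forever, while the numerical one drifts away from it and reaches a saddle point after a time that tends to infinity as $\tau\to0$. General theory does not exclude this. Shadowing \cite{Pil} and numerical structural stability \cite{Gar} require hyperbolicity or a Morse--Smale flow, and HiSD need not have either property. Modified equations \cite{HLW} approximate a scheme on limited time intervals, and nothing forces them to be the saddle dynamics of an energy.

In this paper we address the converse for smooth energies on $\R^N$, $N\geq2$.
\begin{itemize}
\item \emph{Backward error} (Theorem \ref{thm:back} and Corollary \ref{cor:back}). Consider finitely many Euler pathways, of any indices and lengths, in a compact set $K$ without critical points. For small $\tau$ there is one energy $\tilde E$, with the same critical points as $E$ and with $\|\tilde E-E\|_{C^2}\le Q\tau$, whose exact pathways follow all of them within $Q\tau$ after a change of time. The estimate covers the position and the span of the directional variables. The constant $Q$ depends only on $E$, $K$ and the relaxation parameters.
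\item \emph{Generic convergence} (Theorem \ref{thm:gen}). Fix the size of the initial displacement, and an energy level at which a search is abandoned. For a $C^2$-open and dense set of coercive energies, every search has the same outcome for the Euler scheme as for HiSD once $\tau$ is small. Here the number of iterations is unlimited, and pathways may pass arbitrarily close to other critical points.
\item \emph{Some restriction is necessary} (Proposition \ref{prop:ex}). There are Morse energies with a downward search that fails for HiSD and succeeds for every small $\tau$.
\end{itemize}
To our knowledge these are the first error estimates for HiSD that hold for arbitrarily long pathways without a convergence or hyperbolicity assumption, and the first proof that computed landscapes generically contain no spurious edges.

The main difficulty is that only the energy may be perturbed. It is a function of the position alone, and a long pathway returns close to earlier positions with different directional variables and different errors. We therefore leave the force along the pathway unchanged and perturb only the Hessian, which can be done in an arbitrarily thin tube. This steers the directional variables, and through them the position, except where the force lies in their span or is orthogonal to it. In those two situations the energy is strictly monotone, so they cannot last long. Near critical points we use a different fact: the connections between neighboring equilibria over one critical point are always transversal.

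Some of the tools come from the perturbation theory of flows. Joining two orbits by interpolation and then realizing the new curve through a perturbation on the base space is the method of Rifford's closing lemma for geodesics \cite{Rif}. Perturbations that are quadratic in the normal coordinates of a thin tube are used for Franks' lemma in \cite{LRR}. Theorem \ref{thm:con} is modeled on the connecting lemma for pseudo-orbits of Bonatti and Crovisier \cite{BC}. That lemma allows arbitrary perturbations of the system, and it does not apply here.

Section 2 formulates HiSD. Section 3 proves the backward error estimate, and Section 4 proves generic convergence. Section 5 contains the example, and Section 6 discusses the scope of the results.

\section{Formulation of high-index saddle dynamics}
Let $E\in C^\infty(\R^N)$, $N\ge2$, and write $F=-\nabla E$ and $J=-\nabla^2E$. For $0\le k\le N$ and fixed $\beta,\gamma>0$, HiSD reads \cite{YinSISC}
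\begin{equation}\label{sad}
\dot x=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\qquad
\dot v_i=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i,
\end{equation}
where $V=(v_1,\dots,v_k)$ has orthonormal columns. Put $P=VV^\top$. The second equation is
\begin{equation}\label{frame}
\dot V=\gamma(I-P)JV+\gamma VA,\qquad A_{ji}=\operatorname{sgn}(j-i)\,v_j^\top Jv_i ,
\end{equation}
and $A$ is skew-symmetric. Hence $z=(x,P)$ solves the closed system
\begin{equation}\label{hisd}
\dot x=\beta(I-2P)F(x),\qquad \dot P=\gamma\Pi_P(J(x)),
\end{equation}
where $\Pi_P(S)=(I-P)SP+PS(I-P)$. The phase space is $M_k=\R^N\times G_k$, where $G_k$ is the manifold of orthogonal projectors of rank $k$. We write (\ref{hisd}) as $\dot z=X(z)$, denote its flow by $\Phi^t$, and call $x$ the \emph{position} of $z$. A point or a curve lies \emph{over} a set if its position lies in that set.

We use the Euclidean norm for vectors, the spectral norm for matrices, and $\|z\|=\|x\|+\|P\|$. The $C^j$ norms of energies are taken over all of $\R^N$. The letter $Q$ denotes positive constants that may change from line to line. Each argument takes place over a compact set, so we may cut $E$ off far away and treat $X$ as globally Lipschitz. No growth condition is needed.

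Where $F(x)\ne0$, define
$$m(z)=\frac{\min\{\|PF(x)\|,\ \|(I-P)F(x)\|\}}{\|F(x)\|}.$$
Along solutions we have $\frac{d}{dt}E(x)=\beta(\|PF\|^2-\|(I-P)F\|^2)$. Therefore
\begin{equation}\label{mono}
m(z)\le\tfrac12\quad\Longrightarrow\quad\Big|\frac d{dt}E(x)\Big|\ge\frac\beta2\|F(x)\|^2 .
\end{equation}
In particular, $E$ is strictly monotone on any solution arc on which $m\le\frac12$.

If $p$ is a nondegenerate critical point of index $k$, and $P_p$ projects onto the negative eigenspace of $\nabla^2E(p)$, we call $(p,P_p)$ a \emph{sink}. Its asymptotic stability is known \cite{YinSISC,Shi}. We need a version that is uniform under $C^2$ perturbations.

\begin{lemma}\label{lem:sink}
Given a sink $e$ and a neighborhood $U'$ of $e$, there are a neighborhood $U$ of $e$ and $\eta>0$ with the following property. If $\tilde E$ is smooth and $\|\tilde E-E\|_{C^2}\le\eta$, then every solution for $\tilde E$ that starts in $U$ stays in $U'$ and converges to the sink $(\tilde p,\tilde P)$ of $\tilde E$ near $e$.
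\end{lemma}
\begin{proof}
Let $\mu$ be the smallest modulus of an eigenvalue of $\nabla^2E(p)$. We have $\nabla\tilde E(x)=\bar H(x-\tilde p)$ for an averaged Hessian $\bar H$. Near $e$, the matrix $(I-2P)\bar H$ is close to $(I-2P_p)\nabla^2E(p)\ge\mu I$. With $x$ frozen at $\tilde p$, the equation for $P$ has a self-adjoint linearization at $\tilde P$ with eigenvalues at most $-\gamma\mu$. Thus, on a neighborhood of $e$ that is independent of $\tilde E$,
\begin{align*}
\frac d{dt}\|x-\tilde p\|&\le-\frac{\beta\mu}2\|x-\tilde p\|,\\
\frac d{dt}\|P-\tilde P\|_{\rm F}&\le-\frac{\gamma\mu}2\|P-\tilde P\|_{\rm F}+Q\|\tilde J(x)-\tilde J(\tilde p)\|,
\end{align*}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The last term is at most $Q(\|x-\tilde p\|+\eta)$, so a suitable product of two balls is invariant. In it $x\to\tilde p$. The last term then tends to zero, and $P\to\tilde P$.
\end{proof}

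\section{Backward error analysis}
\subsection{Explicit Euler scheme}
The scheme of \cite{ZZZ} takes an explicit Euler step of size $\tau$ in (\ref{sad}), which gives $x_{n+1}$ and $\tilde V_{n+1}$. It then obtains $V_{n+1}$ from $\tilde V_{n+1}$ by Gram--Schmidt orthonormalization. We write $z_n=(x_n,V_nV_n^\top)$.

\begin{lemma}\label{lem:euler}
For $x_n$ in a fixed compact set and $\tau\le1$,
\begin{equation}\label{loc}
\|z_{n+1}-\Phi^\tau(z_n)\|\le Q\tau^2\|X(z_n)\|.
\end{equation}
If a solution $z(t)$ converges to a sink $e$, and $\tau$ and $\|z_0-z(0)\|$ are small enough, then $z_n\to e$ and $\sup_n\|z_n-z(n\tau)\|\le Q(\tau+\|z_0-z(0)\|)$.
\end{lemma}
\begin{proof}
We drop the index $n$. By (\ref{frame}), $\tilde V_{n+1}$ has the same span as $V+Y$, where
$$Y=\tau\gamma(I-P)JV(I+\tau\gamma A)^{-1},\qquad V^\top Y=0 .$$
Orthonormalization preserves the span, so $P_{n+1}=P+YV^\top+VY^\top+O(\|Y\|^2)$. Hence $z_{n+1}=z_n+\tau X(z_n)+O(\tau^2\|X(z_n)\|)$. The same expansion holds for $\Phi^\tau(z_n)$, which gives (\ref{loc}).

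The matrix $DX(e)$ is block triangular with negative eigenvalues. In a suitable chart and norm, $\Phi^\tau$ therefore contracts a small ball around $e$ by a factor $1-c_0\tau$ with $c_0>0$. By (\ref{loc}) and the Gronwall inequality, the error bound holds up to a fixed time at which $z(t)$ is well inside this ball. From then on,
\begin{align*}
\|z_{n+1}-e\|&\le(1-c_0\tau+Q\tau^2)\|z_n-e\|,\\
\|z_{n+1}-z((n+1)\tau)\|&\le(1-c_0\tau)\|z_n-z(n\tau)\|+Q\tau^2 ,
\end{align*}
and both claims follow.
\end{proof}

A map $y:[0,T]\to M_k$, not necessarily continuous, is a \emph{$\delta$-pseudo-pathway} if
$$\|y(t)-\Phi^{t-s}(y(s))\|\le\delta\qquad\text{for }0\le s\le t\le\min\{s+1,T\}.$$
For $t-s\le T_0$ the same bound then holds with $Q(T_0)\delta$ in place of $\delta$. By (\ref{loc}), an Euler sequence over a fixed compact set gives the $Q\tau$-pseudo-pathway $y(t)=z_{\lfloor t/\tau\rfloor}$.

\subsection{Auxiliary estimates}
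To treat several pathways at once, we let time range over a finite disjoint union $\cI$ of compact intervals. The index $k$ may differ between the intervals. A time $t$ is \emph{simple} for a curve $x:\cI\to\R^N$ if $x(t')\ne x(t)$ for all $t'\in\cI\setminus\{t\}$. For an immersed curve the simple times form an open set.

We first show that a residual in the equation for $P$ can be absorbed into the energy.

\begin{lemma}\label{lem:tube}
Let $z=(x,P)$ be smooth on $\cI$, with $F(x)\ne0$ and
\begin{equation}\label{res}
\dot x=\beta(I-2P)F(x),\qquad\dot P=\gamma\Pi_P(J(x))+R(t).
\end{equation}
Suppose that $\operatorname{supp}R$ consists of simple interior times at which $m(z)>0$, and that $\|R\|\le\omega\, m(z)$ with $\omega>0$. Then for every $\kappa>0$ there is $\varphi\in C_c^\infty(\R^N)$, supported within distance $\kappa$ of $x(\operatorname{supp}R)$, such that $z$ solves (\ref{hisd}) for the energy $E+\varphi$ and
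$$\|\varphi\|_{C^1}\le\kappa,\qquad\sup\|\nabla^2\varphi\|\le Q\omega .$$
Here $Q$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
Put $a=PF$, $b=(I-P)F$ and $U=-R/\gamma$. Then $\dot x=\beta(b-a)$. Since $R$ is tangent to $G_k$, we have $\Pi_P(U)=U$, so $U$ maps the range of $P$ to its kernel and the kernel to the range. For $w\ne0$, the symmetric matrix
$$\Sigma(w,q)=\frac{qw^\top+wq^\top}{\|w\|^2}-\frac{(w^\top q)\,ww^\top}{\|w\|^4}$$
maps $w$ to $q$ and has norm at most $3\|q\|/\|w\|$. Define $S=U+\Sigma(a,Ub)+\Sigma(b,Ua)$ near $\operatorname{supp}R$, and $S=0$ elsewhere. The second term acts within the range of $P$ and the third within its kernel. Hence $S(t)$ is smooth and symmetric, and
\begin{equation}\label{S}
S\dot x=0,\qquad-\gamma\Pi_P(S)=R,\qquad\|S\|\le7\omega/\gamma .
\end{equation}

Choose a compact neighborhood $\cI'$ of $\operatorname{supp}R$ that is a finite union of intervals of simple times. For small $r$, the map $(t,\nu)\mapsto x(t)+\nu$, with $t\in\cI'$, $\nu\perp\dot x(t)$ and $\|\nu\|\le r$, gives coordinates on a tube. After reducing $r$, the part of the tube with $t\in\operatorname{supp}R$ does not meet $x(\cI\setminus\cI')$. Fix a cutoff $\chi_0$ that equals $1$ near $0$ and is supported in $(-1,1)$. Set
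$$\varphi(x(t)+\nu)=\tfrac12\chi_0(\|\nu\|^2/r^2)\,\nu^\top S(t)\nu ,$$
and $\varphi=0$ outside the tube. Along the whole curve, $\nabla\varphi=0$ and $\nabla^2\varphi=S$, where we used $S\dot x=0$. So (\ref{S}) turns (\ref{res}) into (\ref{hisd}) for $E+\varphi$.

As functions on the tube, $t$ and $\nu$ have derivatives bounded independently of $r$, and $\|D\nu\|\le1+O(r)$. Consequently $\|\varphi\|_{C^1}=O(r)$ and $\|\nabla^2\varphi\|\le Q\max\|S\|+O(r)$. Here $Q$ depends only on $\chi_0$, while the $O(r)$ terms may depend on the curve. It remains to take $r$ small.
\end{proof}

Next we show that where $m>0$, every nearby curve of positions comes from a solution of (\ref{res}) with a small residual.

\begin{lemma}\label{lem:lift}
Let $W\subset\{m>0\}$ be compact. There are $\ell_W,\delta_W,Q>0$ with the following property. Let $w\in W$ and $\ell\le\ell_W$, and write $(x^0,P^0)(s)=\Phi^s(w)$ on $B=[-\ell,\ell]$. Let $\psi:B\to\R^N$ and $\hat P:B\to G_k$ be smooth, with
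$$\|\psi-x^0\|_{C^2(B)}+\|\hat P-P^0\|_{C^1(B)}\le\delta\le\delta_W .$$
Then $\psi$ is an embedding, and there are smooth $P(s)\in G_k$, $\theta(s)>0$ and $R(s)$ such that $m(\psi,P)\ge1/Q$ and
\begin{gather}
\psi'=\theta\beta(I-2P)F(\psi),\qquad P'=\theta\big(\gamma\Pi_P(J(\psi))+R\big),\label{lift}\\
\|P-P^0\|+|\theta-1|+\|R\|\le Q\delta .\nonumber
\end{gather}
Moreover, $P$ is a fixed smooth function of $(\psi,\psi',\hat P)$. It equals $\hat P$ wherever $\psi'$ is a positive multiple of $(I-2\hat P)F(\psi)$.
\end{lemma}
\begin{proof}
Choose $\ell_W$ so small that the arcs $\Phi^s(w)$, $|s|\le\ell_W$, stay in a compact subset of $\{m>0\}$ and the unit tangent of $x^0$ varies by less than $\frac14$. Then $\psi$ is an embedding for small $\delta$.

Put $f=F(\psi)$ and $f^*=\|f\|\psi'/\|\psi'\|$. The vectors $a=(f-f^*)/2$ and $b=(f+f^*)/2$ are orthogonal, and they are close to $\hat Pf$ and $(I-\hat P)f$. Let $Z$ and $\hat Z$ be the $N\times2$ matrices whose columns are the normalizations of $(a,b)$ and of $(\hat Pf,(I-\hat P)f)$. The matrix
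$$C=Z\hat Z^\top+(I-ZZ^\top)(I-\hat Z\hat Z^\top)$$
is close to $I$, and it satisfies $C\hat Z=Z$ and $C^\top Z=\hat Z$. So the orthogonal matrix $O=C(C^\top C)^{-1/2}$ satisfies $O\hat Z=Z$. Define $P=O\hat PO^\top$. Then $Pa=a$ and $Pb=0$, which gives $(I-2P)f=f^*$.

The first equation in (\ref{lift}) now holds with $\theta=\|\psi'\|/(\beta\|f\|)$, and the second defines $R$. If $f^*=(I-2\hat P)f$, then $Z=\hat Z$ and $P=\hat P$. This applies in particular to $(x^0,P^0)$. By smoothness of the construction, $\|P-P^0\|_{C^1}+|\theta-1|\le Q\delta$, and the bound on $R$ follows.
\end{proof}

A \emph{broken pathway} is a map $y$ on $\cI$ that solves (\ref{hisd}) with $F\ne0$, except for jumps at finitely many times $t_i$. The constants in the next lemma depend only on where the jumps occur. The pieces between the jumps may be arbitrarily long and may come arbitrarily close to critical points.

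\begin{lemma}\label{lem:glue}
Let $W\subset\{m>0\}$ be compact and $0<\ell\le\ell_W$. There are $Q,\delta_0>0$ with the following property. Let $y$ be a broken pathway whose jump times are more than $2\ell$ apart and more than $\ell$ from $\partial\cI$. Suppose that $y(t_i-)\in W$ and $\|y(t_i+)-y(t_i-)\|\le\delta$ for all $i$, where $0<\delta\le\delta_0$. Then for every $\kappa>0$ there are $\varphi\in C_c^\infty(\R^N)$, a time change $h$, and a solution $z$ of (\ref{hisd}) for $E+\varphi$ such that:
\begin{enumerate}
\item[(i)] $\|\varphi\|_{C^1}\le\kappa$ and $\sup\|\nabla^2\varphi\|\le Q\delta$;
\item[(ii)] $E+\varphi$ has the same critical points as $E$, and $\varphi$ vanishes near them;
\item[(iii)] $|h'(s)-1|+\|z(h(s))-y(s)\|\le Q\delta$ for all $s\in\cI$;
\item[(iv)] on each interval of $\cI$ the initial values of $z$ and $y$ differ by at most $\kappa$, and they are equal if $\cI$ is a single interval.
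\end{enumerate}
\end{lemma}
\begin{proof}
We join the pieces inside short windows, and we arrange that the residual is supported at simple times.

\emph{Step 1: windows.} Call $[t_i-\ell,t_i+\ell]$ a \emph{main window}. Removing the interiors of the main windows leaves finitely many compact intervals on which $y$ is a solution. Divide each of them into equal parts of length $d$. Choose $d$ so small that, on any subinterval of length $d$, the position is injective and $m(y)$ varies by at most $\frac14$. Around each interior node with $m(y)\ge\frac14$, place an \emph{auxiliary window} of radius $d/4$. For small $d$, Lemma \ref{lem:lift} applies on these windows, with constants that may depend on $y$.

Call the closed intervals left between all the windows \emph{free arcs}. A free arc that contains no interior node has length at most $d$. On any other free arc, each time is within $d$ of a node with $m<\frac14$, so $m\le\frac12$ and (\ref{mono}) applies. In both cases the position is an embedding on the free arc.

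\emph{Step 2: the free arcs.} We keep the first free arc. On the others, in turn, we replace $y$ by a solution with arbitrarily close initial value. We do this so that no free arc passes through the position of an endpoint of another free arc. To see that this is possible, consider the initial values for which the current arc passes over one of finitely many points, or has an endpoint over one of finitely many curves. They lie in finitely many smooth images of manifolds of dimension $1+\dim G_k<\dim M_k$, so they form a null set. The positions remain embeddings.

\emph{Step 3: the windows.} Extend the two adjacent solutions $(x^\pm,P^\pm)$ across a window $B$. Let $\chi$ be a smooth step that equals $0$ on the first third of $B$ and $1$ on the last third, and let $\rho_B$ be a smooth function on $\cI$ that is positive exactly on the interior of $B$. On $B$ put
$$\psi=(1-\chi)x^-+\chi x^++\rho_B\,\xi_B ,$$
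where $\xi_B\in\R^N$ is arbitrarily small. Let $\hat P$ be the point of $G_k$ nearest to $(1-\chi)P^-+\chi P^+$. On the free arcs, let $(\psi,\hat P)$ be the solution from Step 2.

The hypothesis of Lemma \ref{lem:lift} holds on $B$ with a deviation $\delta_B$. We have $\delta_B\le Q\delta$ on main windows, and $\delta_B$ is as small as we wish on auxiliary windows. We obtain smooth $P,\theta,R$ on $\cI$ that satisfy (\ref{lift}), with $\theta=1$ and $R=0$ on the free arcs.

For $s$ in the interior of $B$ and $s'\notin B$, the derivative of $\psi(s)-\psi(s')$ with respect to $\xi_B$ is $\rho_B(s)I$. We apply the parametric transversality theorem \cite[Chapter 3]{Hir} to this map, and also to its restrictions with $s'$ fixed at an endpoint of a free arc. For almost every choice of the vectors $\xi_B$, all these maps have $0$ as a regular value. Recall that $\psi$ is injective on each window and on each free arc. Together with Step 2, this shows that the endpoints of the free arcs are simple. If $N\ge3$, it also shows that all times in the windows are simple. If $N=2$, the pairs $(s,s')$ with $s$ in a window, $s'\neq s$ and $\psi(s)=\psi(s')$ are transversal crossings. They form a compact discrete set, so there are finitely many.

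\emph{Step 4: crossings when $N=2$.} Let $s_0$ be a time in a window $B$ that is not simple. Let $\bar\psi(s)$ be the position of $\Phi^{\theta(s_0)(s-s_0)}(\psi(s_0),P(s_0))$. Near $s_0$, the difference $\bar\psi-\psi$ is $O(\delta_B)$ in $C^2$, and it vanishes together with its first derivative at $s_0$. For each such $s_0$, replace $\psi$ by
$$\psi+\chi_0\big((s-s_0)/\epsilon\big)(\bar\psi-\psi).$$
The change is $O(\delta_B)$ in $C^2$, uniformly in $\epsilon$, and it tends to zero in $C^1$ as $\epsilon\to0$. The old crossings remain in place. Since they are transversal, no new crossing appears for small $\epsilon$.

Now apply Lemma \ref{lem:lift} again. Here $k=1$, and the range of $P$ is spanned by the vector $a$ in the proof of that lemma, so $P$ is determined by $\psi$ and $\psi'$. Near $s_0$, the pair $(\psi,P)$ is therefore a reparametrized solution, and $R=0$ there.

\emph{Step 5: conclusion.} In all dimensions, $\operatorname{supp}R$ now consists of simple interior times. Put $h'=\theta$. In the time $t=h(s)$, the curve $(\psi,P)$ satisfies (\ref{res}) with $\|R\|\le Q\delta\, m$, provided that the arbitrarily small changes above were taken small enough. Lemma \ref{lem:tube} gives (i), (iii) and (iv). The curve $\psi$ avoids the critical points, so (ii) holds after reducing $\kappa$.
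\end{proof}

\subsection{Error estimates}
It remains to find, on every pathway, enough times at which $m$ is bounded below.

\begin{theorem}\label{thm:back}
Let $E\in C^\infty(\R^N)$, $N\ge2$, and let $K$ be a compact set without critical points of $E$. There are $Q,\delta_0>0$, depending only on $E$, $K$, $\beta$ and $\gamma$, with the following property. Let $y_l:[0,T_l]\to M_{k_l}$ be finitely many $\delta$-pseudo-pathways over $K$, where $0<\delta\le\delta_0$, and let $\kappa>0$. Then there is a smooth energy $\tilde E$ with
$$\|\tilde E-E\|_{C^2}\le Q\delta,\qquad\|\tilde E-E\|_{C^1}\le\kappa,$$
which has the same critical points as $E$ and equals $E$ near them. Furthermore, there are solutions $\tilde z_l$ of (\ref{hisd}) for $\tilde E$, and time changes $h_l$ with $h_l(0)=0$, such that
$$\sup_{0\le t\le T_l}\Big(\|\tilde z_l(h_l(t))-y_l(t)\|+|h_l'(t)-1|\Big)\le Q\delta,\qquad\|\tilde z_l(0)-y_l(0)\|\le\kappa .$$
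For a single pseudo-pathway we may take $\tilde z_1(0)=y_1(0)$.
\end{theorem}
\begin{proof}
Let $K_1$ be a compact neighborhood of $K$ on which $\|F\|\ge\mu>0$, and put
$$T_0=1+\frac{2\,(\max_{K_1}E-\min_{K_1}E)}{\beta\mu^2}.$$
For small $\delta$, every interval $[s,s+T_0]\subset[0,T_l]$ contains a time at which $m(y_l)\ge\frac14$. Otherwise the solution from $y_l(s)$, which is within $Q\delta$ of $y_l$ on this interval, would stay over $K_1$ with $m\le\frac12$. By (\ref{mono}), its energy would then change by more than the oscillation of $E$ on $K_1$.

For each $i\ge1$ with $(2i+1)T_0\le T_l$, choose such a time $t_i\in[(2i-1)T_0,2iT_0]$. Start from $y_l(0)$, follow the flow, and restart from $y_l(t_i)$ at each $t_i$. This gives a broken pathway whose pieces last at most $4T_0$. It is therefore within $Q\delta$ of $y_l$, and its jumps are at most $Q\delta$. The jump times are at least $1$ apart and at least $1$ from the ends. For small $\delta$, the left limits at the jumps lie in $W=\{z:x\in K_1,\ m(z)\ge\frac18\}$, where we take the union over $k$. Now apply Lemma \ref{lem:glue} to the whole family, with $\ell=\min\{\ell_W,\frac13\}$ and with $\kappa\le\delta$.
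\end{proof}

In practice a run stops when $\|F(x_n)\|$ falls below a tolerance or $x_n$ leaves a bounded region. For small $\tau$, and apart from a final step out of the region, all runs then stay in one compact set without critical points. The theorem takes the following form.

\begin{corollary}\label{cor:back}
Let $e_1,\dots,e_s$ be sinks of $E$. They have neighborhoods $U_1,\dots,U_s$ with the following property. For every compact set $K$ without critical points there are $Q,\tau_0>0$ such that, for $\tau\le\tau_0$, any finite family of finite Euler runs over $K$ is followed within $Q\tau$, after changes of time, by exact solutions for one energy $\tilde E$. This energy satisfies $\|\tilde E-E\|_{C^2}\le Q\tau$ and has the same critical points and sinks as $E$. If a run ends in $U_j$, the corresponding exact solution converges to $e_j$.
\end{corollary}
\begin{proof}
Take $U_j$ compactly contained in the neighborhood $U$ of Lemma \ref{lem:sink}, and apply Theorem \ref{thm:back} with $\delta=Q\tau$.
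\end{proof}

\begin{remark}
Theorem \ref{thm:back} uses nothing about the scheme except its local error. It applies with $\delta=O(\tau^q)$ to any one-step method whose local error in $(x,P)$ is $O(\tau^{q+1})$. It applies with $\delta=O(\tau+l^2)$ if the Hessian-vector products in the Euler scheme are replaced by centered dimers of length $l$.
\end{remark}

\section{Convergence of computed solution landscapes}
\subsection{Exact and computed landscapes}
Fix a displacement $\varepsilon>0$ and an energy cap $c\in\R$. Let $\mathcal E$ be the set of smooth energies with $E(x)\to\infty$ as $\|x\|\to\infty$. We give $\mathcal E$ the topology defined by the $C^2$ norm of differences. The set $D=\{E\le c\}$ is compact.

Let $p\in D$ be a nondegenerate critical point whose Hessian has simple eigenvalues $\lambda_1<\dots<\lambda_N$, with unit eigenvectors $u_1,\dots,u_N$. For $\sigma\subset\{1,\dots,N\}$ put $P_\sigma=\sum_{j\in\sigma}u_ju_j^\top$. A \emph{search} from $p$ is an initial value
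\begin{equation}\label{search}
z_0=(p\pm\varepsilon u_i,\ P_\sigma),\qquad 1\le i\le N,\quad k=|\sigma| .
\end{equation}
Downward and upward searches along eigenvectors \cite{YinPRL,YinSCM} are particular choices of $i$ and $\sigma$. A search \emph{succeeds} if the solution from $z_0$ stays over $\{E<c\}$ and converges to a sink. Its \emph{outcome} is that sink, or failure. The \emph{exact landscape} has the critical points in $D$ as its vertices and one edge for each successful search. The \emph{computed landscape} is defined in the same way from the Euler iterates, with no limit on their number.

We call $E\in\mathcal E$ \emph{regular} if the following conditions hold:
\begin{itemize}
\item the critical points in $D$ are nondegenerate and have simple Hessian eigenvalues;
\item no critical point and no starting position $p\pm\varepsilon u_i$ lies on the level $c$;
\item no starting position in $D$ is a critical point.
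\end{itemize}
Regular energies form an open set, on which the finitely many searches and sinks vary continuously. This set is also dense. Indeed, first make $E$ a Morse function on a neighborhood of $D$. Then add small local quadratic terms to separate the eigenvalues and to rotate the eigenvectors, and finally add a small constant.

\subsection{Auxiliary results}
Pathways may now spend a long time near critical points, where (\ref{mono}) gives no uniform bound. We use two further lemmas. The first shows that we may assume the following property on a bounded open set $\Omega$.

\medskip
\noindent\textbf{Assumption S:} For $1\le k\le N-1$, the function $m$ does not vanish identically on any solution arc of positive duration over $\Omega\cap\{F\ne0\}$.
\medskip

\begin{lemma}\label{lem:steer}
There is $n$, depending only on $N$, such that $E+q$ satisfies Assumption S on $\Omega$ for almost every polynomial $q$ of degree at most $n+1$.
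\end{lemma}
\begin{proof}
On an arc with $m\equiv0$, either $PF\equiv0$ or $(I-P)F\equiv0$. The pair $(x,I-P)$ solves (\ref{hisd}) with index $N-k$ for the energy $-E$. So it suffices to exclude $PF\equiv0$.

Lift $P$ to an orthonormal frame $V$ with $\dot V=\gamma(I-P)JV$. Let $v$ be the first column of $V$, and put $\alpha=v^\top F$. Then $\dot\alpha=v^\top Jw$, where
$$w=(\beta+\gamma)(I-P)F-\beta PF\ne0 .$$
By induction, the $j$-th time derivative of $\alpha$ is a function of $(x,V)$ of the form
$$\alpha^{(j)}=-\nabla^{j+1}E\,[v,w,\dot x,\dots,\dot x]+\text{terms with derivatives of $E$ of order at most $j$}.$$
The vectors $v$, $w$ and $\dot x$ are nonzero, so the first term is a nonzero linear functional of the symmetric tensor $\nabla^{j+1}E(x)$.

Replace $E$ by $E+q$. The derivatives of $q$ at $x$ up to order $n+1$ can be chosen freely. By the triangular structure above, the map
$$(q,x,V)\mapsto(\alpha^{(1)},\dots,\alpha^{(n)})$$
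is a submersion on the open set where $x\in\Omega$ and $\nabla(E+q)(x)\ne0$. Take $n>N+N^2$, which exceeds the dimension of the space of pairs $(x,V)$. By parametric transversality, the map has no zero for almost every $q$. Hence $\alpha$ is not constant on any arc.
\end{proof}

The second lemma shows that a passage near a critical point can be replaced by an exact solution with almost the same ends. It needs no genericity beyond simple eigenvalues. We use the inclination lemma \cite[Chapter 2]{PdM} in the following form. If a disc of complementary dimension meets the stable manifold of a hyperbolic equilibrium transversally, then its forward images contain discs that converge in $C^1$ to any given compact disc in the unstable manifold.

\begin{lemma}\label{lem:pass}
Let $p$ be a nondegenerate critical point with simple Hessian eigenvalues, and let $r>0$ be small enough. For every $\eta>0$ there is $\delta>0$ with the following property. If $y:[0,T]\to M_k$ is a $\delta$-pseudo-pathway over $\bar B(p,r)$, then there is a solution $z:[0,T']\to M_k$ over $B(p,2r)$ with
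$$T'\ge\min\{T,1\},\qquad\|z(0)-y(0)\|+\|z(T')-y(T)\|\le\eta .$$
\end{lemma}
\begin{proof}
We work in the basis $u_1,\dots,u_N$ and put $H=\nabla^2E(p)$. The \emph{fiber} $\{p\}\times G_k$ is invariant, and on it the flow applies $e^{-\gamma tH}$ to the range of $P$. This is a classical gradient flow on the Grassmannian \cite{HM}. Its equilibria are $e_\sigma=(p,P_\sigma)$ with $|\sigma|=k$. They are hyperbolic in $M_k$, because the eigenvalues of $DX(e_\sigma)$ are
$$\beta\lambda_j\ \ (j\in\sigma),\qquad-\beta\lambda_l\ \ (l\notin\sigma),\qquad\gamma(\lambda_j-\lambda_l)\ \ (j\in\sigma,\ l\notin\sigma).$$
Write $\sigma'\preceq\sigma$ if $|\sigma'\cap[1,j]|\ge|\sigma\cap[1,j]|$ for all $j$.

\emph{Step 1: pseudo-pathways respect the order.} On the fiber we have $\dot P_{ii}=2\gamma\sum_l(\lambda_l-\lambda_i)P_{il}^2$. For any weights $w_i$, it follows that
$$\frac d{dt}\sum_iw_iP_{ii}=2\gamma\sum_{i<l}(w_i-w_l)(\lambda_l-\lambda_i)P_{il}^2 .$$
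Let $f_j(P)=\sum_iw_iP_{ii}$ with $w_i=\mathbf 1_{i\le j}-i/(4N^2)$. These weights are strictly decreasing, so $f_j$ strictly increases along the fiber flow except at the equilibria. Moreover, if $f_j(P_{\sigma'})\ge f_j(P_\sigma)-\frac14$ for all $j$, then $\sigma'\preceq\sigma$.

Given $\omega>0$, we claim that for small $r$ and $\delta$, every $\delta$-pseudo-pathway over $\bar B(p,r)$ satisfies
\begin{equation}\label{almost}
f_j(P(t'))\ge f_j(P(t))-\omega\qquad\text{for all }t'\ge t\text{ and all }j .
\end{equation}
Indeed, over any unit time, $P$ follows the fiber flow up to an error $Q(r+\delta)$. Choose finitely many levels $\alpha$ that are not values of $f_j$ at equilibria and are $\omega/3$-dense in an interval slightly larger than the range of $f_j$. The time-one map of the fiber flow sends each set $\{f_j\ge\alpha\}$ into a compact subset of $\{f_j>\alpha\}$. So $f_j(P(t))\ge\alpha$ implies $f_j(P(t+n))\ge\alpha$ for all integers $n\ge0$, and $f_j\ge\alpha-Q(r+\delta)$ at the times in between. This proves (\ref{almost}).

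Choose disjoint neighborhoods of the $e_\sigma$ such that any forward or backward half-orbit that stays in one of them converges to $e_\sigma$. Fix $\omega\le\frac14$, and then $r$, so small that the following holds: a solution over $\bar B(p,r)$ that starts outside these neighborhoods increases $f_1$ by more than $2\omega$ in unit time. By (\ref{almost}), the upper and lower limits of $f_1$ along a half-orbit over $\bar B(p,r)$ differ by at most $\omega$. Such a half-orbit therefore ends up in one of the neighborhoods, and it converges to some $e_\sigma$.

\emph{Step 2: neighboring equilibria are connected transversally.} Suppose that $i+1\in\sigma$ and $i\notin\sigma$, and let $\sigma'$ arise from $\sigma$ by replacing $i+1$ with $i$. The fiber contains an orbit from $e_\sigma$ to $e_{\sigma'}$ in which one vector $\cos\vartheta\,u_i+\sin\vartheta\,u_{i+1}$ turns from $\vartheta=\pi/2$ to $\vartheta=0$, while the others stay fixed. We claim that $W^u(e_\sigma)$ and $W^s(e_{\sigma'})$ are transversal in $M_k$ along this orbit.

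Within the fiber, these manifolds are orbits of the groups of invertible upper and lower triangular matrices, respectively. They are transversal there because every matrix is the sum of an upper and a lower triangular matrix.

The variation $\xi$ of the position satisfies the closed equation $\dot\xi=-\beta(I-2P(t))H\xi$. By counting dimensions, the tangent space of $W^u(e_\sigma)$ projects onto the solutions $\xi$ that decay at $-\infty$. Likewise, the tangent space of $W^s(e_{\sigma'})$ projects onto those that decay at $+\infty$. So it remains to show that these two spaces of solutions span $\R^N$. The coordinates other than $i$ and $i+1$ decouple and have constant nonzero coefficients. The remaining two satisfy
$$\frac d{dt}\begin{pmatrix}\xi_i\\ \xi_{i+1}\end{pmatrix}
=\beta\begin{pmatrix}\lambda_i\cos2\vartheta&\lambda_{i+1}\sin2\vartheta\\ \lambda_i\sin2\vartheta&-\lambda_{i+1}\cos2\vartheta\end{pmatrix}
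\begin{pmatrix}\xi_i\\ \xi_{i+1}\end{pmatrix}.$$

If $\lambda_i<0<\lambda_{i+1}$, every solution decays at $-\infty$, and we are done. Otherwise the two eigenvalues have the same sign, and both spaces of decaying solutions are lines. After reversing the sign of $\xi_i$ if necessary, the off-diagonal entries are positive, so the positive quadrant is forward invariant. The line of solutions that decay at $-\infty$ is the limit, as $t_0\to-\infty$, of the lines of solutions that lie at time $t_0$ on the coordinate axis that is unstable at $-\infty$. It therefore contains a solution with positive components. One diagonal entry has a positive limit at $+\infty$, and the corresponding component of this solution is unbounded. So the two lines differ, which proves the claim.

\emph{Step 3: exact passages.} If $\sigma'\preceq\sigma$, then $\sigma'$ arises from $\sigma$ by finitely many replacements as in Step 2. To see this, list both sets in increasing order and repeatedly lower by one the first element of $\sigma$ that exceeds its counterpart in $\sigma'$.

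Let $q\in W^s(e_\sigma)$ and $q'\in W^u(e_{\sigma'})$, and suppose that the corresponding half-orbits lie over $\bar B(p,r)$. Take a small disc through $q$ transversal to $W^s(e_\sigma)$, and apply the inclination lemma at each equilibrium of the chain in turn. We obtain arbitrarily long solutions that start arbitrarily near $q$ and end arbitrarily near $q'$. They follow the two half-orbits and the connecting orbits as closely as we wish, so they lie over $B(p,2r)$.

\emph{Step 4: conclusion.} Suppose the lemma fails for some $\eta$ and for $\delta_n$-pseudo-pathways $y_n$ on $[0,T_n]$ with $\delta_n\to0$. If $T_n$ has a bounded subsequence, the solution from $y_n(0)$ gives a contradiction. So we may assume that $T_n\to\infty$, $y_n(0)\to q$ and $y_n(T_n)\to q'$. The forward orbit of $q$ and the backward orbit of $q'$ lie over $\bar B(p,r)$. By Step 1 they converge to equilibria $e_\sigma$ and $e_{\sigma'}$. Apply (\ref{almost}) to $y_n$ at the times $t$ and $T_n-t$, and let first $n$ and then $t$ tend to infinity. This gives $\sigma'\preceq\sigma$, and Step 3 yields a contradiction.
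\end{proof}

We can now connect pseudo-pathways by perturbing the energy.

\begin{theorem}\label{thm:con}
Let $E\in\mathcal E$ be regular and satisfy Assumption S on a neighborhood of $D$. Let $1\le k\le N-1$, let $z_0=(x_0,P_0)\in M_k$ with $E(x_0)<c$ and $F(x_0)\ne0$, and let $e$ be a sink over $D$. Suppose that for every $\delta>0$ some $\delta$-pseudo-pathway over $\{E\le c+\delta\}$ starts within $\delta$ of $z_0$ and ends within $\delta$ of $e$. Then for every $\eta>0$ there is $\varphi\in C_c^\infty(\R^N)$, vanishing near the critical points, with $\|\varphi\|_{C^2}\le\eta$, such that the solution for $E+\varphi$ from $z_0$ stays over $\{E<c+\eta\}$ and converges to $e$.
\end{theorem}
\begin{proof}
Choose $c_1>c$ such that $D_1=\{E\le c_1\}$ contains no further critical points and Assumption S holds near $D_1$. Let $d(z)$ be the distance from the position of $z$ to the critical points in $D$. Fix $r$ so that Lemma \ref{lem:pass} applies at each of these points $p$, and so that the balls $\bar B(p,2r)$ are disjoint, lie in $\{E<c\}$ and do not contain $x_0$.

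Fix $\ell_0\le\frac14$ so small that solutions starting over $D_1$ move their position by less than $r/20$ in time $3\ell_0$, in either direction, and stay where Assumption S holds. By that assumption and compactness, there is $m_0>0$ such that
\begin{equation}\label{m0}
\max_{0\le t\le\ell_0}m(\Phi^t(w))\ge3m_0\qquad\text{for all $w$ over $D_1$ with }d(w)\ge r/2 .
\end{equation}
Let $W$ be the compact set of points over $D_1$ with $d\ge r/4$ and $m\ge m_0$. None of these choices depends on $\delta$. In what follows, $o(1)$ refers to $\delta\to0$.

Let $y$ on $[0,T]$ be a pseudo-pathway as in the hypothesis. After multiplying $\delta$ by a constant, we may assume $y(0)=z_0$. Put $t_0=0$. Given $t_i$, let
$$s_i=\inf\{s\in[t_i+\ell_0,T]:\ d(y(s))\ge3r/4\}.$$
If the set is empty, we put $t_{i+1}=T$ and stop. Otherwise $d(y(s_i))\ge3r/4-o(1)$. Since $d(y(T))=o(1)$, this forces $T-s_i>2\ell_0$. By (\ref{m0}) we can then choose $t_{i+1}\in[s_i,s_i+\ell_0]$ with $m(y(t_{i+1}))\ge2m_0$. At this time $d(y(t_{i+1}))\ge r/2$.

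Each interval $[t_i,t_{i+1}]$ has length at least $\ell_0$ and is of one of two kinds.
\begin{itemize}
\item If $s_i=t_i+\ell_0$, its length is at most $2\ell_0$. We then replace $y$ on it by the solution from $y(t_i)$. The first interval is of this kind, because $d(z_0)>2r$.
\item Otherwise each of its times is within $2\ell_0$ of a time at which $d(y)<3r/4$. So $y$ stays over a single ball $B(p,r)$, and we replace it by the solution from Lemma \ref{lem:pass}.
\end{itemize}

The concatenation of these solutions starts at $z_0$, stays over $\{E\le c+o(1)\}$, and ends within $o(1)$ of $e$. Its pieces last at least $\ell_0$. Each piece starts over a noncritical point, so $F\ne0$ along it, because the fibers are invariant. The jumps are $o(1)$ uniformly, and the left limits at the jumps lie in $W$.

Apply Lemma \ref{lem:glue} with $\ell=\min\{\ell_W,\ell_0/3\}$. We obtain $\varphi$ with $\|\varphi\|_{C^2}=o(1)$, vanishing near the critical points, and a solution for $E+\varphi$ from $z_0$. This solution stays over $\{E\le c+o(1)\}$ until it is within $o(1)$ of $e$. Lemma \ref{lem:sink} completes the proof.
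\end{proof}

\subsection{Generic convergence}
The connecting theorem turns any threat of a spurious edge into a true edge of a nearby energy, and true edges are stable. This gives the second main result.

\begin{theorem}\label{thm:gen}
Fix $N\ge2$, $\beta,\gamma,\varepsilon>0$ and $c\in\R$. There is a $C^2$-open and dense set $\mathcal G\subset\mathcal E$ of regular energies with the following property. For each $E\in\mathcal G$ there are $\tau_0,Q>0$ such that, for $0<\tau\le\tau_0$, every search (\ref{search}) has the same outcome for the Euler scheme as for HiSD. Thus the computed landscape equals the exact landscape. Along each of its edges,
$$\sup_{n\ge0}\|z_n-z(n\tau)\|\le Q\tau .$$
The outcomes are unchanged by sufficiently small errors in the initial values, and the exact landscape is locally constant on $\mathcal G$.
\end{theorem}
\begin{proof}
Call a search $z_0$ of a regular energy \emph{settled} if one of the following holds.
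\begin{enumerate}
\item[(a)] It succeeds for HiSD.
\item[(b)] For some $\delta>0$, no $\delta$-pseudo-pathway over $\{E\le c+\delta\}$ starts within $\delta$ of $z_0$ and ends within $\delta$ of a sink over $D$.
\end{enumerate}
Let $\mathcal G$ be the set of regular energies all of whose searches are settled.

In case (a), Lemma \ref{lem:euler} gives the same outcome for the Euler scheme, together with the error bound. In case (b), HiSD fails. The Euler scheme also fails for small $\tau$, because a successful run would give a $Q\tau$-pseudo-pathway excluded by (b). Both arguments allow small errors in the initial value.

\emph{Openness.} On compact sets, the vector fields of $E$ and $\tilde E$ differ by at most $Q\|\tilde E-E\|_{C^2}$. Hence (a) persists, with the continued sink, by the Gronwall inequality and Lemma \ref{lem:sink}. Also, a $\delta/2$-pseudo-pathway of a sufficiently close $\tilde E$ is a $\delta$-pseudo-pathway of $E$, so (b) persists. Thus $\mathcal G$ is open and the outcomes are locally constant on it.

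\emph{Density.} Near a regular energy there are finitely many searches, and each is settled on an open set. So it suffices to settle one given search by an arbitrarily small perturbation. If $E(x_0)>c$, then (b) holds. We therefore assume $E(x_0)<c$.

Let $1\le k\le N-1$. By Lemma \ref{lem:steer}, with the polynomial cut off far from $D$, we may assume that Assumption S holds near $D$. If (b) fails, then the hypothesis of Theorem \ref{thm:con} holds for one of the finitely many sinks. Take $\varphi$ from that theorem. For small $\eta$, the energy $E+\varphi-3\eta$ is regular and has the same searches as $E$. Its solution from $z_0$ converges to a sink and stays below the cap. So (a) holds for this energy.

Let $k\in\{0,N\}$. Then (\ref{hisd}) is the gradient flow $\dot x=\pm\beta F$. If the solution reaches the level $c$, it crosses that level transversally, and (b) holds. Otherwise it converges to a critical point in $D$, and (a) holds if this point is a sink. The stable manifolds of the other critical points in $D$ form a null set. It remains to move the solution off this set.

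Let $\bar x(t)$ be a solution outside the null set, with $\bar x(0)$ arbitrarily close to $x_0$. Put $\psi=(1-\chi)x+\chi\bar x$ on $[0,1]$, after shortening this interval if necessary so that the solutions stay below the cap. Here the smooth step $\chi$ vanishes near $0$ and equals $1$ on the second half of the interval. In a tube of fixed small radius $r$ around $\psi$, define
$$\varphi(\psi(t)+\nu)=\chi_0(\|\nu\|^2/r^2)\,\nu^\top F(\psi(t)),\qquad\nu\perp\psi'(t).$$
The normal component of $F$ along $\psi$ vanishes near $0$ and on the second half of the interval. It tends to zero, with all its derivatives, as $\bar x(0)\to x_0$. So $\varphi$ is smooth, compactly supported away from the critical points, and arbitrarily small in $C^2$. Along $\psi$, the force of $E+\varphi$ is the tangential component of $F$. Hence $\psi$ is a reparametrized solution for $E+\varphi$. For small $r$, the monotonicity of $E$ along $\bar x$ shows that the continuation of $\bar x$ never meets $\operatorname{supp}\varphi$. The search is therefore settled for $E+\varphi$.
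\end{proof}

\section{A spurious edge for all small step sizes}
The set $\mathcal G$ cannot be replaced by the set of all Morse energies. The following example is proved analytically.

\begin{proposition}\label{prop:ex}
Let $\varepsilon>0$ and $0\le k\le N-2$. There are a Morse function $E\in\mathcal E$, a cap $c$, and a downward search of index $k$ from a saddle point of index $k+1$, such that the search fails for HiSD and succeeds for the Euler scheme with every sufficiently small $\tau$.
\end{proposition}
\begin{proof}
First let $N=2$ and $k=0$. Let $\Gamma(s)$, $-1\le s\le L+1$, be a smooth convex arc parametrized by arclength. We take it straight for $s\le\varepsilon+1$ and for $s\ge L-1$, and curved somewhere in between. Use coordinates $\Gamma(s)+\rho\,\nu(s)$ with $|\rho|\le\rho_0$, where $\nu$ is the outer unit normal. In this tube put
$$E=f(s)+\tfrac12w(s)\rho^2+\tfrac14\Lambda\rho^4 .$$
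Here the only critical points of $f$ are a nondegenerate maximum at $0$ and a nondegenerate minimum at $L$. The function $w$ equals $1$ for $s\le\varepsilon$ and $-1$ for $s\ge L-1$. We take $\rho_0$ small and $\Lambda>4\rho_0^{-2}$.

The critical points in the tube are the index-1 saddle points $\Gamma(0)$ and $\Gamma(L)$, and the two minima with $s=L$ and $\rho=\pm\Lambda^{-1/2}$. Extend $E$ from a slightly smaller tube to a coercive Morse function, and take $c$ above its values on the tube.

Consider the search from $\Gamma(0)$ that starts at $\Gamma(\varepsilon)$. The exact solution stays on $\Gamma$ and converges to $\Gamma(L)$. This point has index $1$, so the search fails.

An Euler step from a point of $\Gamma$ moves along the tangent. By convexity it lands at a normal coordinate $g_\tau(s)\ge0$, and $g_\tau(s)>0$ where the curvature is positive. The derivative of the new normal coordinate with respect to the old one is $1+O(\tau)$. Hence
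$$\rho_{n+1}=g_\tau(s_n)+(1+O(\tau))\rho_n .$$
On a fixed time interval the iterates follow $\Gamma$ within $O(\tau)$. They therefore pass through the curved part and enter a small neighborhood of $\Gamma(L)$ with $\rho_n>0$. There the coordinates are Cartesian and the iteration decouples. It converges to the minimum with $s=L$ and $\rho=\Lambda^{-1/2}$.

For general $N$ and $k$, add the terms
$$\sum_{j=3}^{k+2}\Lambda_j(x_j^2-1)^2+\sum_{j=k+3}^N\Lambda_jx_j^2$$
with large distinct constants $\Lambda_j$. Take $i=k+1$ and $\sigma=\{1,\dots,k\}$ in (\ref{search}). Both HiSD and the Euler scheme keep the new coordinates at zero and the directional variables fixed, so they reduce to the planar case.
\end{proof}

\section{Conclusions}
We have shown that, away from critical points, the time discretization error of HiSD can be absorbed into an $O(\tau)$ change of the Hessian of the energy, however long the computation lasts. We then proved a connecting theorem that also allows passages near critical points. It implies that, for a $C^2$-open and dense set of coercive energies, the computed solution landscape is exact for all small step sizes.

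The results have definite limits. The constant in Theorem \ref{thm:back} depends on $K$, and it may grow as the stopping tolerance decreases. The estimate concerns the span of the directional variables, which is all that affects the position, and not the individual vectors. The perturbation is smooth, but we do not bound its third derivatives. For the same reason, density in Theorem \ref{thm:gen} is proved only in the $C^2$ topology. That theorem gives no explicit value for $\tau_0$, and it does not assert that the exact landscape connects all critical points.

Two questions seem natural. One is whether density holds in a stronger topology such as $C^{2,\alpha}$. The other concerns the generalized dynamics for non-gradient systems \cite{YinSCM}. There the monotonicity (\ref{mono}) is not available, so a pathway can remain forever in the region where $m$ is small.

\end{document}
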